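# The Oracle Complexity of Coordinatewise Dual Space Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maddison, Paulin, Teh, and Doucet proved that non-linearly preconditioned gradient descent converges linearly when a dual reference function $k$ is smooth and strongly convex relative to the conjugate of the objective. With dual condition number $\kappa$, it needs $O(\kappa\log(1/\epsilon))$ gradients to reach relative accuracy $\epsilon$. We determine how far this can be improved for every coordinatewise power $k(p)=\|p\|_b^b/b$. For large $\kappa$ and small $\epsilon$, and up to constants depending on $b$, the dimension-free oracle complexity is $\kappa^{1/b}\log(1/\epsilon)$ if $1<b\le2$, and $\log\log\kappa+\log(1/\epsilon)$ if $b>2$. Thus every exponent of $\kappa$ in $[1/2,1)$ occurs, and the polynomial dependence on $\kappa$ disappears just past the quadratic case. For the coordinatewise $\operatorname{arcsinh}$ preconditioner, halving the error takes $\Omega(\kappa/\log\kappa)$ queries in high dimension. The lower bounds hold for randomized methods that know $k$ and use any local oracle.

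## 1 Introduction

### 1.1 Setup and results

We consider the minimization of a convex function $f:\mathbb R^d\to\mathbb R$ whose geometry is described by a known separable function $k(p)=\sum_i\psi(p^{(i)})$. Throughout, $\psi(0)=0$ and

$$\psi(s)=|s|^b/b\ \text{ for some } b>1,\qquad\text{or}\qquad \psi'(s)=\operatorname{arcsinh}s.$$

For $0<\mu\le L$, let $\mathcal F_k(\mu,L)$ be the class of differentiable, strictly convex $f$ whose conjugate $f^*$ is finite and satisfies

$$f^*-k/L\ \text{ is convex},\qquad k/\mu-f^*\ \text{ is convex}.\tag{1}$$

These are the dual relative smoothness and strong convexity conditions of Maddison et al. [14]. Each such $f$ is minimized at $x_\star=\nabla f^*(0)$, and we write $f_\star=f(x_\star)$. Their method is

$$x_{j+1}=x_j-\tfrac1L\nabla k(\nabla f(x_j)).\tag{2}$$

It multiplies $f(x_j)-f_\star$ by at most $1-1/\kappa$ in each step, where $\kappa=L/\mu$. For quadratic $k$, acceleration replaces $\kappa$ by $\sqrt\kappa$. We ask what the best replacement is for other $k$.

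A *method with $N$ queries* is given only $k$, $\mu$ and $L$. It chooses $x_0,\dots,x_{N-1}\in\mathbb R^d$ adaptively, possibly at random, and outputs $x_N$. Each query returns the germ of $f$ at the query point, which includes the value and all derivatives that exist there. The class is closed under translations, so we measure accuracy from the origin:

$$f(x_N)-f_\star\le\epsilon\,(f(0)-f_\star).\tag{3}$$

Let $\mathcal N(\kappa,\epsilon)$ be the least $N$ such that, in every dimension, some method achieves (3) with probability at least $1/2$ on each $f\in\mathcal F_k(\mu,L)$. Only the ratio $\kappa$ matters, since replacing $f$ by $sf(\cdot/s)$ multiplies $f^*$ by $s$. We prove the following.

| Reference function | Complexity | Theorem |
|---|---|---|
| power, $1<b\le2$ | $\mathcal N(\kappa,\epsilon)=\Theta\big(\kappa^{1/b}\log(1/\epsilon)\big)$ | 4.1 |
| power, $b>2$ | $\mathcal N(\kappa,\epsilon)=\Theta\big(\log\log\kappa+\log(1/\epsilon)\big)$ | 5.2 |
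| $\psi'=\operatorname{arcsinh}$ | $\mathcal N(\kappa,1/2)=\Omega(\kappa/\log\kappa)$ | 6.1 |

All three rows are for sufficiently large $\kappa$, and the first two are for sufficiently small $\epsilon$. The thresholds and constants depend only on $\psi$. The upper bounds use deterministic methods that query only gradients. The lower bound in the second row holds in dimension one, and the other two use dimension polynomial in $N$ and $\kappa$.

Our main result is the lower bound in the first row. Infimal convolution enforces the first condition in (1), but the second is harder to arrange. It demands curvature determined by the gradient of the whole objective, so adding a regularizer does not automatically provide it. The factor $\log(1/\epsilon)$ also requires that queries at a large scale reveal nothing about smaller scales. We meet both requirements with a regularizer whose center moves with the level of a hidden maximum function.

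Section 2 develops two tools from convex analysis, and Section 3 gives the information argument. Sections 4–6 prove the three rows in order.

### 1.2 Related literature

The conditions of [14] are dual space versions of those of Bauschke, Bolte, and Teboulle [4] and Lu, Freund, and Nesterov [13]. The power example in [14] uses the Euclidean norm, and ours is its coordinatewise counterpart. Laude, Themelis, and Patrinos [12] relate dual relative smoothness to anisotropic smoothness and infimal convolution. The $\operatorname{arcsinh}$ preconditioner is studied in [17]. Accelerated dual schemes are known under smoothness with respect to a norm [11], or under an additional compatibility condition [19].

For primal relative smoothness, Dragomir et al. [9] ruled out generic acceleration, and Aguirre and Ostrovskii [2] did so for the fixed entropy kernel. Both results concern sublinear rates. Lower bounds involving uniform convexity appear in [3, 7, 8], for classes defined by norm inequalities rather than by (1).

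The closest work is that of Adil, Bullins, Jambulapati, and Sidford [1] on $\ell_p$ proximal oracles. Our upper bound for $b\le2$ is a scheme of their type combined with classical restarts [15], and we claim no new idea for it. Their lower bounds are sublinear, apply to zero-respecting methods, and impose no lower bound on curvature. Theorem 5.2 shows why that last difference matters: the two conditions in (1) can together be rigid enough to make optimization easy.

We borrow shifted coordinate maxima and nested intervals from Nemirovski and Yudin [16], and local smoothing from Guzmán and Nemirovski [10]. The treatment of randomized methods follows the patterns of [5, 18].

## 2 Convex analysis

### 2.1 Splitting the conjugate

A function is supercoercive if it grows faster than every linear function. Each of our $k$ is non-negative, differentiable, strictly convex and supercoercive. The conjugate of a finite, strictly convex, supercoercive function is finite and continuously differentiable; see [6] for background. The first lemma collects standard properties of infimal convolution.

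**Lemma 2.1.** Let $G:\mathbb R^d\to\mathbb R$ be convex and differentiable, let $\ell>0$, and put $g=G^*$ and $f=(G+k/\ell)^*$. For $x\in\mathbb R^d$, let $p=\nabla f(x)$ and call $y=x-\nabla k(p)/\ell$ the *proximal point* of $x$.

1. We have $p\in\partial g(y)$ and $g(y)\le f(x)\le g(x)$. The functions $f$ and $g$ have the same minimizer and minimum.
2. If $\tilde g,\tilde f$ are another such pair with the same $\ell$, and $g=\tilde g$ near $y$, then $f=\tilde f$ near $x$.

*Proof.* The gradient of $F=G+k/\ell$ is a homeomorphism of $\mathbb R^d$ with inverse $\nabla f$. Hence $y=\nabla G(p)$, and

$$f(x)=\langle x,p\rangle-F(p)=g(y)+k^*(\nabla k(p))/\ell\ge g(y).$$

Since $k\ge0$, we have $f\le g$. The claim about minima follows from $F(0)=G(0)$ and $\nabla F(0)=\nabla G(0)$.

For $p'$ near $p$, the point $\nabla G(p')$ is near $y$. It is therefore a local, and so a global, maximizer of $\langle p',\cdot\rangle-\tilde g$. Thus $G=\tilde G$ and $F=\tilde F$ near $p$. Applying the same argument to $F$ and $\tilde F$ proves part 2. ∎

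### 2.2 Dual relative strong convexity for maxima

We write $A[v]=\langle v,Av\rangle$. We use Schwarz's criterion: a continuous function $h$ on an open interval is convex if $\limsup_{s\to0}(h(x+s)+h(x-s)-2h(x))/s^2\ge0$ at every $x$. Let $\Omega$ be the set of vectors with no zero coordinate. On $\Omega$, the Hessian $\nabla^2k$ is continuous and positive definite.

The next lemma shows that the curvature of a maximum need only be checked along its ridges.

**Lemma 2.2.** Let $g:\mathbb R^d\to\mathbb R$ be strictly convex and supercoercive, and let $C>0$. Suppose the following whenever $p\in\Omega\cap\partial g(y)$. Near $y$, the function $g$ is the maximum of finitely many $C^2$ functions $h_r$ with $h_r(y)=g(y)$. There are convex weights $\pi_r$ with $p=\sum_r\pi_r\nabla h_r(y)$ such that

$$(\nabla^2k(p))^{-1}[v]\le C\sum_r\pi_r\nabla^2h_r(y)[v]\tag{4}$$

for every $v$ in

$$V=\{v:\langle\nabla h_r(y)-p,v\rangle=0\text{ whenever }\pi_r>0\}.$$

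Then $2Ck-g^*$ is convex. In particular, $(g^*+k/\ell)^*$ satisfies (1) with $\kappa=2C\ell+1$.

*Proof.* Let $G=g^*$, $p\in\Omega$, $y=\nabla G(p)$ and $q(v)=(\nabla^2k(p))^{-1}[v]/(2C)$. We claim that, for small $v$,

$$g(y+v)\ge g(y)+\langle p,v\rangle+q(v)/2.$$

Otherwise there are $v_j\to0$ with $v_j/\|v_j\|\to w$ and

$$h_r(y+v_j)<g(y)+\langle p,v_j\rangle+q(v_j)/2\qquad\text{for all }r.$$

To first order, $\langle\nabla h_r(y)-p,w\rangle\le0$. These numbers have $\pi$-average zero, so $w\in V$. Averaging the displayed inequalities gives $\sum_r\pi_r\nabla^2h_r(y)[w]\le q(w)$. This contradicts (4), because $q(w)>0$.

For small $s$, apply the claim to $v=\nabla G(p+s)-y$. It gives

$$G(p+s)-G(p)-\langle y,s\rangle\le\langle s,v\rangle-q(v)/2\le C\nabla^2k(p)[s].$$

Thus $2Ck-G$ satisfies Schwarz's criterion along lines at all points of $\Omega$. A line meeting $\Omega$ has only finitely many points outside it. Since $2Ck-G$ is $C^1$, it is convex on the whole of such a line. The remaining lines follow by continuity. ∎

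## 3 Analysis of hidden coordinates

Both high-dimensional lower bounds hide a list of coordinates that a method discovers one at a time. Fix integers $n\ge1$ and $N\ge0$, a number $\gamma\in(0,1]$, and set

$$\beta_j=e^{-j/n},\qquad \zeta=\frac{\gamma}{6n}.$$

A *list* is a tuple $J=(i_0,\dots,i_m)$ of distinct coordinates with $0\le m\le N$. For a full list $I=(i_0,\dots,i_N)$, let $I_m=(i_0,\dots,i_m)$ and

$$\sigma_m(y)=\min\left\{\beta_{m+1},\ \frac{\gamma\beta_{m+1}+\max_{m<j\le N}|y^{(i_j)}|}{1+\gamma}\right\}.$$

An empty maximum here is zero. In our constructions, the entries after $i_m$ are invisible above the level $\sigma_m$.

**Lemma 3.1 (Hiding lemma).** Let $\ell>0$ and $H\ge1$. To each list $J$ attach a finite, strictly convex, supercoercive function $g_J$, and put $f_J=(g_J^*+k/\ell)^*$. Suppose that each full list $I$ has a level function $t_I:\mathbb R^d\to\mathbb R$ with the following properties for all $0\le m\le N$ and all $y$.

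1. $t_I(y)\ge(\gamma\beta_m-y^{(i_m)})/(1+\gamma)$.
2. If $t_I(y)>\sigma_m(y)$, then $g_I=g_{I_m}$ near $y$.
3. If $t_I(y)\le\beta_{m+1}$, then $\|\nabla k(p)\|_\infty\le\ell\zeta\beta_{m+1}$ for all $p\in\partial g_I(y)$, and at most $H$ coordinates satisfy $|y^{(i)}|>\zeta\beta_{m+1}$.

Let $d\ge N+4(N+1)^2H$. For every method with $N$ queries there is a full list $I$ such that, on $f_I$, the proximal point $y_N$ of the output satisfies

$$t_I(y_N)>\frac{\gamma\beta_{N+1}}{1+\gamma}$$

with probability at least $3/4$.

*Proof.* Fix $x$ and $m$, and write $\beta=\beta_{m+1}$. Call a coordinate *heavy* if $|x^{(i)}|>2\zeta\beta$. Call $(x,m)$ *bad* if there are at most $H$ heavy coordinates and one of $i_m,\dots,i_N$ is among them. Let $y$ be the proximal point of $x$ for $f_I$.

We show that $t_I(y)>\sigma_m(y)$ unless $(x,m)$ is bad. This is clear if $t_I(y)>\beta$. Otherwise property 3 gives $\|x-y\|_\infty\le\zeta\beta$, and hence at most $H$ coordinates are heavy. If $(x,m)$ is not bad, it follows that $|y^{(i_j)}|\le3\zeta\beta$ for all $j\ge m$. By property 1 and $\beta_m>(1+1/n)\beta$,

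$$(1+\gamma)t_I(y)\ge\gamma\beta_m-3\zeta\beta>\gamma\beta+3\zeta\beta\ge(1+\gamma)\sigma_m(y).\tag{5}$$

Property 2 and Lemma 2.1 now give $f_I=f_{I_m}$ near $x$.

Draw $I$ uniformly at random, and run the method with query $x_m$ answered by $f_{I_m}$. In this run, $x_m$ depends only on the random seed and on $i_0,\dots,i_{m-1}$. Given these, each $i_j$ with $j\ge m$ is uniform over $d-m$ coordinates. So $(x_m,m)$ is bad with probability at most $(N+1)H/(d-N)$.

With probability at least $3/4$, no pair $(x_m,m)$ with $m\le N$ is bad. The run then coincides with the run on $f_I$, and $t_I(y_N)>\sigma_N(y_N)=\gamma\beta_{N+1}/(1+\gamma)$. Averaging over $I$ gives the result. ∎

**Remark 1.** In both applications, $k$ and $g_J$ are even in each coordinate outside $J$. For deterministic methods, $d=N+1$ then suffices. Given $x_m$, let $i_m$ be an unused coordinate of largest magnitude $X$, and orient that axis so that $x_m^{(i_m)}=-X$. Earlier answers are unaffected. In place of (5), use

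$$(1+\gamma)t_I(y)\ge\gamma\beta_m+X-\zeta\beta>\gamma\beta+X+\zeta\beta\ge(1+\gamma)\sigma_m(y).$$

## 4 Power functions with $1<b\le2$

Let $a=b/(b-1)\ge2$ and $\phi=k^*=\|\cdot\|_a^a/a$.

**Theorem 4.1.** Let $k(p)=\|p\|_b^b/b$ with $1<b\le2$.

1. There is a constant $C_b$ with the following property. If $\kappa\ge C_b$ and $d\ge C_b(N+1)^2(N+\kappa^a)$, then for every method with $N$ queries there is an $f\in\mathcal F_k(\mu,L)$ such that, with probability at least $3/4$,
$$f(x_N)-f_\star>\exp\big(-C_b(N+1)\kappa^{-1/b}\big)\,(f(0)-f_\star).$$
2. For all $d$, all $\kappa\ge1$ and all $\epsilon\in(0,1)$, a deterministic method achieves (3) with $\lceil3a(2\kappa)^{1/b}\rceil\,\lceil a^{-1}\log(1/\epsilon)\rceil$ gradients.

**Remark 2.** At $b=2$ this is the classical $\Theta(\sqrt\kappa\log(1/\epsilon))$ bound. Taking $b$ close to $1$ shows that no exponent of $\kappa$ below one is valid for all coordinatewise powers.

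### 4.1 The class of hard functions

Take $\gamma=1/10$ in Section 3. For $t\ge0$, let $U(t)=t+\gamma(1-t)_+^3$. This function is $C^2$, with $0.7\le U'\le1$ and $0\le tU''(t)\le0.15$. Define

$$\omega(s)=\begin{cases}\max\{-s,\ (\gamma-s)/(1+\gamma)\},&s\le\gamma,\\ U^{-1}(s),&s\ge\gamma.\end{cases}$$

The function $\omega$ vanishes at $\gamma$, but this cannot be seen from outside $[-1,1]$:

$$\omega(s)=|s|\ \text{ if }|s|\ge1,\qquad \max\{\omega(s),|s|\}\le\frac{\gamma+|s|}{1+\gamma}<1\ \text{ if }|s|<1.\tag{6}$$

Its slopes have magnitude between $1/1.1$ and $1/0.7$, so

$$0.7\,\omega(s)\le|s-\gamma|\le1.1\,\omega(s).\tag{7}$$

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/40]$ and to $0$ on $[1/20,\infty)$. For a list $J=(i_0,\dots,i_m)$, define the moving center $c(t)\in\mathbb R^d$ by

$$c^{(i_j)}(t)=\gamma\beta_j\chi(t/\beta_j),\qquad c^{(i)}(t)=0\ \text{ for }i\notin J.$$

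For $t>0$, the vectors $c'(t)$ and $tc''(t)$ have entries bounded by an absolute constant $B\ge1$. They are supported in

$$E(t)=\{i_j:t<\beta_j<40t\},\qquad |E(t)|\le n\log40+1\le5n.$$

Put $W=5B(5n)^{1/a}$, so that $\|c'(t)\|_a$ and $t\|c''(t)\|_a$ are at most $W/5$. The function $t\mapsto Wt-\|y-c(t)\|_a$ increases at rate at least $4W/5$. It has a unique root $t_\circ(y)\ge0$, which is Lipschitz in $y$.

For a constant $M$ to be chosen, define

$$t_J(y)=\max\Big\{t_\circ(y),\ \max_{j\le m}\beta_j\omega(y^{(i_j)}/\beta_j),\ \max_{i\notin J}|y^{(i)}|\Big\},\tag{8}$$

$$g_J(y)=\Phi(y,t_J(y)),\qquad \Phi(y,t)=\frac{Mn\,t^a+\|y-c(t)\|_a^a}{a}.$$

The function $g_J$ is continuous, non-negative and supercoercive, and it vanishes only at $c(0)$. Near that point it is $O(\|y-c(0)\|^a)$.

### 4.2 The dual relative conditions

**Lemma 4.2.** There are $M$ and $C$, depending only on $a$, such that for every list $J$:

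1. $g_J$ is strictly convex.
2. $\|\nabla k(p)\|_\infty\le Cn^{b-1}t_J(y)$ for all $p\in\partial g_J(y)$.
3. $Ck-g_J^*$ is convex.

*Proof.* Below, $C$ denotes constants depending only on $a$, and we read $0^0=1$ when $a=2$. Fix $y\ne c(0)$, and write $t=t_J(y)>0$ and $u=y-c(t)$.

*The active pieces.* Near $y$, the function $t_J$ is a finite maximum of $C^2$ functions $t_r$ with $t_r(y)=t$. One of them may be $t_\circ$, which is $C^2$ near $y$ by the implicit function theorem. Each of the others depends on a single coordinate, and we call that coordinate *active*. We have

$$\|u\|_\infty\le6t,\qquad |u^{(i)}|\ge0.7t\ \text{ for active }i\notin E(t).\tag{9}$$

For $i\notin J$ both claims are immediate. For $i=i_j$ with $\beta_j\ge40t$, we have $c^{(i)}(t)=\gamma\beta_j$, and both follow from (7). If $\beta_j<40t$, then $|u^{(i)}|\le1.1t+\gamma\beta_j\le6t$. Finally, if $i_j$ is active and $\beta_j\le t$, then (6) gives $|u^{(i)}|=|y^{(i)}|=t$.

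For a direction $v$, let $\tau_r=\langle\nabla t_r(y),v\rangle$. Every piece satisfies

$$\nabla^2t_r(y)[v]\ge-\frac{\tau_r^2}{4t}.\tag{10}$$

This is trivial for affine pieces. For pieces coming from $U^{-1}$, it follows from $sU''(s)/U'(s)\le1/4$. If $t_\circ$ is a piece, let $\nu=\|\cdot\|_a$ and $D=W+\langle\nabla\nu(u),c'(t)\rangle$. Since $\|\nabla\nu(u)\|_b=1$, we have $D\ge4W/5$. Implicit differentiation gives

$$\nabla t_\circ=\frac{\nabla\nu(u)}{D},\qquad D\,\nabla^2t_\circ[v]=\nabla^2\nu(u)[v-c'\tau_\circ]-\langle\nabla\nu(u),c''\rangle\tau_\circ^2\ge-\frac{W\tau_\circ^2}{5t},\tag{11}$$

which proves (10).

*Convexity.* Let $\Lambda=\partial_t\Phi(y,t)$ and $S(v)=\sum_i|u^{(i)}|^{a-2}(v^{(i)})^2$. By (9) and the bounds on $c'$ and $c''$,

$$|\Lambda-Mnt^{a-1}|=|\langle\nabla\phi(u),c'\rangle|\le Cnt^{a-1}.$$

Using also $(s-s')^2\ge s^2/2-s'^2$, we get

$$\begin{aligned}\nabla^2\Phi[(v,\tau)]&=(a-1)Mnt^{a-2}\tau^2+\nabla^2\phi(u)[v-c'\tau]-\langle\nabla\phi(u),c''\rangle\tau^2\\&\ge\tfrac12S(v)+(M-C)nt^{a-2}\tau^2.\end{aligned}$$

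In these two estimates $C$ does not depend on $M$. Fix $M\ge2C$ with $5M/8-C\ge1/2$. Then $0<\Lambda\le\frac32Mnt^{a-1}$.

Since $\Lambda>0$, near $y$ we have $g_J=\max_rh_r$ with $h_r=\Phi(\cdot,t_r(\cdot))$. By (10),

$$\nabla^2h_r(y)[v]=\nabla^2\Phi[(v,\tau_r)]+\Lambda\nabla^2t_r[v]\ge\tfrac12\big(S(v)+nt^{a-2}\tau_r^2\big).\tag{12}$$

Thus $g_J$ is touched from below at $y$ by a function with positive semi-definite Hessian there. At $c(0)$ it is touched by the zero function. Schwarz's criterion shows that $g_J$ is convex.

Suppose $g_J$ were affine on a segment, which we may take to avoid $c(0)$. At its interior points, (12) forces every $\tau_r$ to vanish in the direction of the segment. So $t_J$ is constant on the segment. But $\Phi(\cdot,t)$ is strictly convex, which is a contradiction. This proves part 1.

*Subgradients.* Every $p\in\partial g_J(y)$ has the form

$$p=\sum_r\pi_r\nabla h_r(y)=\nabla\phi(u)+\Lambda\sum_r\pi_r\nabla t_r(y)$$

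with convex weights $\pi_r$. Let $\lambda_i$ be the total weight of the single-coordinate pieces belonging to $i$. If $t_\circ$ is a piece, then $\nu(u)=Wt$, and (11) with $W^a\ge n$ gives $\Lambda|\partial_it_\circ|\le2M|u^{(i)}|^{a-1}$. Therefore

$$|p^{(i)}|\le C\big(|u^{(i)}|^{a-1}+n\lambda_it^{a-1}\big).\tag{13}$$

Together with (9) and $(a-1)(b-1)=1$, this proves part 2 at $y$. At $c(0)$ the only subgradient is zero.

*Curvature along ridges.* We verify (4) for $p\in\Omega$. The exponent $2-b=(a-2)/(a-1)$ lies in $[0,1)$, so (13) gives

$$|p^{(i)}|^{2-b}\le C\Big(|u^{(i)}|^{a-2}+t^{a-2}(1+n\lambda_i)\mathbf 1_{\{\lambda_i>0\}}\Big).$$

Let $v\in V$. All $\tau_r$ with $\pi_r>0$ then have a common value $\tau$, and $|v^{(i)}|\le1.1|\tau|$ whenever $\lambda_i>0$. From $\sum_i\lambda_i\le1$, $|E(t)|\le5n$ and (9),

$$\sum_in\lambda_i(v^{(i)})^2+\sum_{i\in E(t),\,\lambda_i>0}(v^{(i)})^2\le Cn\tau^2,\qquad \sum_{i\notin E(t),\,\lambda_i>0}t^{a-2}(v^{(i)})^2\le CS(v).$$

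It follows that

$$(\nabla^2k(p))^{-1}[v]=(a-1)\sum_i|p^{(i)}|^{2-b}(v^{(i)})^2\le C\big(S(v)+nt^{a-2}\tau^2\big).$$

By (12), this is (4). Lemma 2.2 proves part 3. ∎

The constants do not grow with the length of the list, because only $O(n)$ coordinates are in transition at any one level. This uniformity produces the full factor $\log(1/\epsilon)$.

*Proof of Theorem 4.1, part 1.* We check the hypotheses of Lemma 3.1. Property 1 follows from $\omega(s)\ge(\gamma-s)/(1+\gamma)$.

For property 2, compare (8) for $I$ and $I_m$. By (6), for each $j>m$ the two terms belonging to $i_j$ are either equal or both at most $\sigma_m(y)$. The two centers agree for $t\ge\beta_{m+1}/20$. Hence the two roots $t_\circ$ are either equal or both below $\beta_{m+1}/20$. Since $\sigma_m\ge\beta_{m+1}/11$, the levels and centers agree on the open set $\{t_I>\sigma_m\}$. Thus $g_I=g_{I_m}$ there.

For property 3, take $\ell=Cn^{b-1}/\zeta=60Cn^b$, with $C$ from Lemma 4.2. At $t=t_I(y)$ we have $\|y-c(t)\|_a\le Wt$, and $c(t)$ has at most $N+1$ non-zero entries. So we may take

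$$H=N+1+(W/\zeta)^a=N+O(n^{a+1}).$$

By Lemma 4.2, $f_I=(g_I^*+k/\ell)^*$ satisfies (1) with condition number at most $C'n^b$, for some $C'\ge1$ depending only on $a$. Choose $n=\lfloor(\kappa/C')^{1/b}\rfloor$. Then $n^{a+1}\le\kappa^a$, so the assumed dimension suffices when $C_b$ is large.

We have $\min f_I=0$. Since $c(1/11)=0$, we also have $t_I(0)=1/11$, and hence $f_I(0)\le g_I(0)=Mn11^{-a}/a$. By Lemmas 2.1 and 3.1, for some $I$ and with probability at least $3/4$,

$$f_I(x_N)\ge g_I(y_N)>\frac{Mn}{a}\Big(\frac{\beta_{N+1}}{11}\Big)^a\ge e^{-a(N+1)/n}f_I(0).$$

Rescaling as in Section 1.1 places the instances in $\mathcal F_k(\mu,L)$. ∎

### 4.3 A matching scheme

*Proof of Theorem 4.1, part 2.* Let $A_j=(2L)^{1-a}(j/a)^a$ and $\alpha_j=A_{j+1}-A_j$. The bound $(j+1)^a-j^a\le a(j+1)^{a-1}$ gives $2\alpha_j^b\le A_{j+1}/L$. Starting from $y_0=z_0$, iterate

$$x_j=\frac{A_jy_j+\alpha_jz_j}{A_{j+1}},\quad p_j=\nabla f(x_j),\quad y_{j+1}=x_j-\frac{\nabla k(p_j)}L,\quad z_{j+1}=z_0-\nabla k\Big(\sum_{i\le j}\alpha_ip_i\Big).$$

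Let $g=(f^*-k/L)^*$. By Lemma 2.1, $p_j\in\partial g(y_{j+1})$. The point $z_j$ minimizes

$$\Psi_j(z)=\phi(z-z_0)+\sum_{i<j}\alpha_i\big(g(y_{i+1})+\langle p_i,z-y_{i+1}\rangle\big).$$

We show by induction that $\min\Psi_j\ge A_jg(y_j)$, reading the right side as zero for $j=0$. We use the standard inequality $\phi(w')\ge\phi(w)+\langle\nabla\phi(w),w'-w\rangle+2^{2-a}\phi(w'-w)$. Together with the subgradient inequality at $y_{j+1}$ and Young's inequality, it gives

$$\begin{aligned}\Psi_{j+1}(z)&\ge A_{j+1}\big(g(y_{j+1})+\langle p_j,x_j-y_{j+1}\rangle\big)+\alpha_j\langle p_j,z-z_j\rangle+2^{2-a}\phi(z-z_j)\\&\ge A_{j+1}g(y_{j+1})+\big(A_{j+1}/L-2\alpha_j^b\big)\|p_j\|_b^b.\end{aligned}$$

This completes the induction.

Evaluating $\Psi_j$ at $x_\star$ and using $f\le g$ gives $f(y_j)-f_\star\le\phi(x_\star-z_0)/A_j$. By (1), $f^*(p)\le f^*(0)+\langle x_\star,p\rangle+k(p)/\mu$. Conjugating yields $f(z_0)-f_\star\ge\mu^{a-1}\phi(z_0-x_\star)$. Therefore

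$$f(y_j)-f_\star\le(2\kappa)^{a-1}(a/j)^a\,(f(z_0)-f_\star).$$

For $j=\lceil3a(2\kappa)^{1/b}\rceil$, the factor is at most $e^{-a}$. Run $\lceil a^{-1}\log(1/\epsilon)\rceil$ such stages, starting at $0$ and restarting each time from $y_j$. ∎

## 5 Power functions with $b>2$

For $b>2$ we have $\psi''(0)=0$. This forces each partial derivative of $f$ to tell us on which side the corresponding coordinate of $x_\star$ lies, even though $f$ need not be separable.

**Lemma 5.1 (Rigidity).** Let $k(p)=\|p\|_b^b/b$ with $b>2$, and let $f\in\mathcal F_k(\mu,L)$. For all $x$ and $i$, the number $x^{(i)}-x_\star^{(i)}$ lies between $\psi'(\partial_if(x))/L$ and $\psi'(\partial_if(x))/\mu$.

*Proof.* Let $F=f^*$, and take $q,v$ with $q^{(i)}=v^{(i)}=0$. Convexity of $F$ and of $k/\mu-F$ gives, for all real $s$,

$$\begin{aligned}2F(q)&\le F(q+v+se_i)+F(q-v-se_i)\\&\le F(q+v)+F(q-v)+s\big(\partial_iF(q+v)-\partial_iF(q-v)\big)+\frac{2|s|^b}{b\mu}.\end{aligned}$$

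Second differences of $F$ are bounded by those of $k/\mu$. Hence $F(q+v)+F(q-v)-2F(q)=O(\|v\|^2)$, uniformly on bounded sets. Taking $s=\pm\|v\|^{2/b}$ gives

$$|\partial_iF(q+v)-\partial_iF(q-v)|=O(\|v\|^{2-2/b}).$$

The exponent exceeds one, so $\partial_iF$ is constant on the hyperplane $\{q^{(i)}=0\}$. Its value there is $\partial_iF(0)=x_\star^{(i)}$.

For $p=\nabla f(x)$, we therefore have $x^{(i)}-x_\star^{(i)}=\partial_iF(p)-\partial_iF(p-p^{(i)}e_i)$. Applying (1) along this coordinate line proves the lemma. ∎

**Theorem 5.2.** Let $k(p)=\|p\|_b^b/b$ with $b>2$, and let $\kappa\ge4$ and $0<\epsilon\le1/2$. There are constants $c_b,C_b>0$ such that

$$c_b\log\frac{\log\kappa}{\epsilon}-C_b\ \le\ \mathcal N(\kappa,\epsilon)\ \le\ 1+\Big\lceil\log_2\frac{\log\kappa}{\epsilon}\Big\rceil.$$

The lower bound already holds for $d=1$.

*Proof. Upper bound.* Query $0$ and set $w=-\nabla k(\nabla f(0))$. By Lemma 5.1, $x_\star^{(i)}=\rho_iw^{(i)}$ with $\rho_i\in[1/L,1/\mu]$.

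Maintain an interval $[l_i,u_i]$ containing $\rho_i$, and query the point with coordinates $\sqrt{l_iu_i}\,w^{(i)}$. The sign of $\partial_if$ is the sign of $x^{(i)}-x_\star^{(i)}$. One query therefore halves $\log(u_i/l_i)$ for every $i$ with $w^{(i)}\ne0$, and the other coordinates are already exact. After $\lceil\log_2(\epsilon^{-1}\log\kappa)\rceil$ such queries, output the point $\hat x$ with coordinates $l_iw^{(i)}$.

Each $\hat x^{(i)}$ lies between $(1-\epsilon)x_\star^{(i)}$ and $x_\star^{(i)}$. By Lemma 5.1, moving one coordinate toward $x_\star^{(i)}$ does not increase $f$. Thus

$$f(\hat x)\le f((1-\epsilon)x_\star)\le f_\star+\epsilon(f(0)-f_\star).$$

*Gluing.* Now let $d=1$, $a=b/(b-1)\in(1,2)$ and $\phi(x)=|x|^a/a$. Associate with $f$ the function $z=\psi'\circ f'$, so that $f'=\phi'\circ z$. Condition (1) says that all difference quotients of $z$ lie in $[\mu,L]$. Their range is preserved by translations, reflections, and the scaling $f\mapsto R^af(\cdot/R)$. For $f=\phi$ we have $z(x)=x$.

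There is a $\delta\in(0,1/4]$, depending only on $b$, with the following property. If $|s|,|v_0|,|z_0|\le\delta$, then the data $(f,z)=(v_0,z_0)$ at $s$ can be joined to the data $(\phi(1),1)$ at $1$, with the slopes of $z$ in $[1/2,2]$.

To see this, take $z$ to be the affine interpolant plus $\theta\min\{x-s,1-x\}$, where $|\theta|\le1/4$. The integral $\int_s^1\phi'(z)$ is continuous in all parameters and strictly increasing in $\theta$. It equals $\phi(1)$ when $s=z_0=\theta=0$. For small $\delta$, the slopes are admissible and some $\theta$ makes the integral equal to $\phi(1)-v_0$.

*Dependence on $\kappa$.* Take $L=2$ and $\mu=2/\kappa$. Define $f_-$ by $f_-(0)=0$ and $z(x)=\mu x-1$. Then $-1\le f_-'\le-1/2$ on $[0,\kappa/4]$.

Put $R_j=\delta^{-j}$. For each $j\ge0$ with $R_j\le\kappa/4$, let $f_j$ equal $f_-$ on $(-\infty,R_j]$ and $\phi$ on $[R_{j+1},\infty)$. Join the two parts by gluing at scale $R_{j+1}$. This gives $K\ge\log(\kappa/4)/\log(1/\delta)$ members of the class.

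We have $f_j(0)=0$ and $\min f_j\le-R_j/2$. So (3) forces $R_j/4\le x_N<R_{j+1}$, and any one output succeeds for at most two values of $j$. At any point the family has at most four distinct germs, so a deterministic method has at most $4^N$ possible outputs. For uniformly random $j$, every method therefore succeeds with probability at most $2\cdot4^N/K$. Hence $N\ge\log_4(K/4)$.

*Dependence on $\epsilon$.* Let $h=\delta/3$. Gluing on both sides gives a function $P$ on $[-1,1]$ that equals $\phi(x-2h)$ on $[h,3h]$ and matches the values and derivatives of $\phi$ at $\pm1$.

For sign strings $w$, define centers by $c_\emptyset=0$ and $c_{w\pm}=c_w\pm2h^{|w|+1}$. Let $K_w$ be the closed interval with center $c_w$ and radius $h^{|w|}$. The intervals $K_{w+}$ and $K_{w-}$ are disjoint subsets of $K_w$. Set $f_\emptyset=\phi$. Obtain $f_{w\pm}$ from $f_w$ by replacing it on $K_w$ with

$$h^{a|w|}P\big(\pm(x-c_w)/h^{|w|}\big).$$

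By induction, $f_w\in\mathcal F_k(1/2,2)$ and $f_w=\phi(\cdot-c_w)$ on $K_w$. Extending the string $w$ does not change the function outside $K_w$.

Choose a uniformly random string $s$ of length $T=8(N+1)$. At each of $x_0,\dots,x_N$, reveal further signs until the revealed prefix $w$ has $x_m\notin K_w$, or until the string ends. This determines the oracle's answer. Each new sign stops the revealing with probability at least $1/2$, so the expected total is at most $2(N+1)$.

By Markov's inequality, fewer than $T$ signs are revealed with probability at least $3/4$. In that event $x_N\notin K_s$, so $f_s(x_N)>h^{aT}/a$. Since $\min f_s=0$ and $f_s(0)\le1/a$, success requires

$$N+1\ge\frac{\log(1/\epsilon)}{8a\log(1/h)}.$$

Averaging the two lower bounds proves the theorem. ∎

## 6 A hyperbolic example

For $b<2$, the second derivative $\psi''$ is unbounded at the origin. Our last example shows that such a singularity is not needed to obstruct acceleration. Let $\psi'=\operatorname{arcsinh}$. Then $k$ is analytic, with

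$$\phi(y)=k^*(y)=\sum_i(\cosh y^{(i)}-1),\qquad (\nabla^2k(p))^{-1}=\operatorname{diag}\big(w(p^{(i)})\big),\quad w(s)=\sqrt{1+s^2}.$$

**Theorem 6.1.** For this $k$ there is an absolute constant $C$ with the following property. If $\kappa\ge C(N+1)\log(N+2)$ and $d\ge C(N+1)^5$, then for every method with $N$ queries there is an $f\in\mathcal F_k(\mu,L)$ such that, with probability at least $3/4$,

$$f(x_N)-f_\star>\tfrac12(f(0)-f_\star).$$

**Remark 3.** Iteration (2) halves the error within $\lceil\kappa\log2\rceil$ steps. For this task and this reference function, it is therefore optimal up to a factor $O(\log\kappa)$.

*Proof of Theorem 6.1.* Set $A=N+1$, and take $\gamma=1$ and $n=10A$ in Section 3. Then $0.9\le\beta_j\le1$ for $0\le j\le N+1$. For $J=(i_0,\dots,i_m)$, define

$$t_J(y)=\max\Big\{\|y\|_\infty,\ \max_{j\le m}\frac{\beta_j-y^{(i_j)}}2,\ \log\frac{\phi(y)}A\Big\},\qquad g_J=\phi+Ae^{t_J}.$$

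Thus $g_J$ is the maximum of the separable functions

$$\phi+Ae^{\pm y^{(i)}},\qquad \phi+Ae^{(\beta_j-y^{(i_j)})/2},\qquad 2\phi.$$

It is strictly convex and supercoercive.

The function $w$ is $1$-Lipschitz and $w(\sinh s)=\cosh s$. Hence each of these pieces $h_r$ satisfies $w(\partial_ih_r)\le2\partial_i^2h_r$. Since $w$ is convex, (4) holds with constant $2$ for every $v$. By Lemma 2.2, $f_J=(g_J^*+k/\ell)^*$ has condition number at most $4\ell+1$.

Property 1 of Lemma 3.1 is immediate. For $j>m$, we have $(\beta_j-y^{(i_j)})/2\le\max\{|y^{(i_j)}|,\sigma_m(y)\}$, which gives property 2. If $t_I(y)\le1$, then every subgradient has $\|p\|_\infty\le\sinh1+eA\le4A$, and $\|y\|_2^2/2\le\phi(y)\le eA$. Property 3 therefore holds with

$$\ell=\frac{\operatorname{arcsinh}(4A)}{0.9\,\zeta}=O(A\log(A+1)),\qquad H=\frac{7A}{\zeta^2}=O(A^3).$$

The assumptions on $\kappa$ and $d$ now allow us to apply Lemma 3.1, after rescaling.

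For some $I$, with probability at least $3/4$, we have $t_I(y_N)>0.45$ and so

$$f_I(x_N)\ge g_I(y_N)>Ae^{0.45}>1.56A.$$

On the other hand, $f_I(0)\le g_I(0)=Ae^{1/2}<1.65A$. At the point equal to $1/3$ on $I$ and zero elsewhere, the level is $1/3$. Hence

$$\min f_I\le A\big(\cosh\tfrac13-1+e^{1/3}\big)<1.46A.$$

It follows that $f_I(x_N)>\frac12(f_I(0)+\min f_I)$, as claimed. ∎
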